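\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Saddle Avoidance by Stochastic Gradient Methods under\\
Heavy-Tailed Noise and H\"older Continuous Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical theorems show that non-degenerate noise keeps stochastic gradient descent (SGD) from
converging to a strict saddle, but they ask for at least two moments of the noise. We determine
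when the conclusion survives if only a moment of order $\alpha\in(1,2)$ is bounded and the Hessian
is $s$-H\"older. One exponent, $p=\alpha/(2(\alpha-1))$, decides the answer. Firstly, SGD avoids
strict saddles almost surely whenever $\min\{\alpha,1+s\}\ge p$ and its decreasing step sizes
satisfy $\sum_k\eta_k^p=\infty$. Secondly, both conditions are necessary within a class of schedules
that includes $\eta_k\propto k^{-\rho}$, $\rho\in(0,1]$. In particular, steps $1/k$ can lead to a
saddle for every $\alpha<2$, and for $\alpha<3/2$ all these schedules can do so on an analytic
objective. Thirdly, a Gaussian perturbation of a suitable size restores avoidance for all $\alpha$
and $s$, and gives almost sure convergence to a local minimizer under standard assumptions on the
landscape.
\end{abstract}

\section{Introduction}

Learning problems are commonly posed as the minimization of a nonconvex risk
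$f(x)=\E[\ell(x;z)]$ and solved by the recursion of \citet{rm51},
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta_k\big(\nabla f(x_k)+\xi_k\big),
\end{equation}
where $\xi_k$ is the sampling noise. A descent argument shows that the gradients become small. To
conclude that the limit is a local minimizer, one must also exclude the saddle points.

\citet{pem90} and \citet{bd96} initiated the theory that does so. Its message is that unbiased noise
which excites the unstable directions prevents convergence to an unstable equilibrium.
\citet{mhkc20} proved this for SGD with bounded noise and any schedule $\eta_k\propto k^{-\rho}$,
$\rho\in(0,1]$. \citet{rt23} allow unbounded noise that has a moment of order greater than two.

Measurements on neural networks, however, suggest that gradient noise can have infinite variance
\citep{ssg19,zhang20}. The usual model then bounds only a moment of order $\alpha<2$. In this model,
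almost sure convergence to a stable equilibrium is understood: the Robbins--Monro condition
$\sum\eta_k^2<\infty$ is replaced by $\sum\eta_k^\alpha<\infty$ \citep{nnnm26}. As far as we know,
whether the avoidance theorem extends to this model has remained open.

Our starting point is the analysis of \citet{zm26}, who study stationarity rates and do not consider
saddles. They observe that a function with an $s$-H\"older derivative has a Taylor remainder of
order $1+s$. Lyapunov's inequality controls this remainder as soon as $1+s\le\alpha$, so no variance
is needed. We apply this pairing of exponents to a different function, namely the displacement from
the center-stable manifold of a saddle, whose derivative is as regular as the \emph{Hessian} of $f$.

{\em We ask for which tail indices, H\"older exponents and step sizes SGD is guaranteed to avoid
strict saddles. Where there is no such guarantee, we also ask whether a simple change to the
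algorithm restores it.}

\paragraph{Organization}
Section~\ref{sec:summary} states the results informally and compares them with earlier ones.
Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:avoid} proves avoidance, and
Section~\ref{sec:trap} shows that its conditions are necessary. Section~\ref{sec:pert} treats the
perturbed method and convergence to local minimizers, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:lit} reviews the literature. Appendices~\ref{app:lemmas}--\ref{app:cor} contain
the deferred proofs.

\section{Summary of Main Results}\label{sec:summary}

Throughout, $\alpha\in(1,2)$, $s\in(0,1]$, and
\[
q=\frac{\alpha}{\alpha-1}>2,\qquad p=\frac q2=\frac{\alpha}{2(\alpha-1)}>1 .
\]
Note that $\alpha\ge p$ is equivalent to $\alpha\ge3/2$.

\begin{theorem}[{\bf Informal Statement of Theorems~\ref{thm:avoid}, \ref{thm:steps} and
\ref{thm:curv}: When SGD Avoids Saddles}]
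Fix a regular step-size schedule, for example $\eta_k\propto k^{-\rho}$. SGD almost surely avoids
strict saddles, for every objective with an $s$-H\"older Hessian and every unbiased, uniformly
exciting noise with a bounded $\alpha$-th moment, if and only if
\begin{equation}\label{eq:criterion}
\min\{\alpha,\,1+s\}\ge p\qquad\text{and}\qquad\sum_k\eta_k^{\,p}=\infty .
\end{equation}
\end{theorem}

The intuition is as follows. Excitation only guarantees a displacement of order $\sqrt\eta$ from the
center-stable manifold, and a drift of that order can undo it. Unbiased noise can create such a
drift in two ways. It can balance the drift by a jump of probability about $\eta^p$, and when
$\sum\eta_k^p<\infty$ that jump may never occur. It can also balance the drift by jumps along chords
of the curved manifold. These jumps do occur, but they land back on the manifold. Each condition in
\eqref{eq:criterion} rules out one of these mechanisms.

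\begin{theorem}[{\bf Informal Statement of Theorem~\ref{thm:pert} and Corollary~\ref{cor:min}:
Perturbed SGD}]
Add a Gaussian vector of scale $\eta_k^{1/2+1/q}$ to the $k$-th update. Then strict saddles are
avoided almost surely for all $\alpha$ and $s$ and every regular schedule. The condition
$\sum\eta_k^\alpha<\infty$ for almost sure convergence is unchanged.
\end{theorem}

\subsection{Comparison with Existing Results}

We take $\eta_k\propto k^{-\rho}$ with $\rho\in(0,1]$ and distinguish four regimes.

\textbf{Regime 1: Bounded Noise.} For smooth objectives every $\rho$ gives avoidance
\citep{mhkc20}. For H\"older Hessians, the general theorem of \citet[Theorem~2.2.4 and
Remark~2.10]{rt23} requires $\rho s>1/2$.

\textbf{Regime 2: $\alpha\in[3/2,2)$, $1+s\ge p$ (Moderately Heavy Tails).} Avoidance is guaranteed
exactly for $\rho\le2(\alpha-1)/\alpha$. Since guaranteed convergence needs $\rho>1/\alpha$, the
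schedules that are certain to lead to local minimizers are those with
\[
1/\alpha<\rho\le2(\alpha-1)/\alpha .
\]
For $\alpha=1.8$ this reads $5/9<\rho\le8/9$, and $s\ge1/8$ suffices. The interval tends to the
classical $(1/2,1]$ as $\alpha\to2$ and becomes empty at $\alpha=3/2$.

\textbf{Regime 3: $\alpha\in[3/2,2)$, $1+s<p$ (Rough Hessian).} No $\rho$ guarantees avoidance.
Hence the exponent $s=(2-\alpha)/(2(\alpha-1))$ is sharp.

\textbf{Regime 4: $\alpha<3/2$ (Very Heavy Tails).} No $\rho$ guarantees avoidance, even at a
nondegenerate saddle of an analytic function of two variables.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
\textbf{Regime} & \textbf{SGD} & \textbf{Perturbed SGD (Thm.~\ref{thm:pert})}\\
\midrule
$3/2\le\alpha<2,\ 1+s\ge p$ & exactly $\rho\le1/p$ (Thms.~\ref{thm:avoid}, \ref{thm:steps})
 & all $\rho$\\
$3/2\le\alpha<2,\ 1+s<p$ & no $\rho$ (Thm.~\ref{thm:curv}) & all $\rho$\\
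$1<\alpha<3/2$ & no $\rho$ (Thm.~\ref{thm:curv}) & all $\rho$\\
\bottomrule
\end{tabular}
\caption{Exponents $\rho\in(0,1]$ for which steps $\eta_k\propto k^{-\rho}$ guarantee almost sure
avoidance of strict saddles.}
\end{table}

\section{Mathematical Preliminaries}\label{sec:prelim}

The initial point $x_0\in\R^d$ and the steps $\eta_k>0$ are deterministic. The noise $\xi_k$ is
$\F_{k+1}$-measurable for a filtration $(\F_k)$, and $\E_k=\E[\,\cdot\mid\F_k]$. We write
$y_+=\max\{y,0\}$. The constant $C$ may change from line to line and never depends on the iteration.

\begin{definition}[Strict Saddle]
A point $x^\star$ is a strict saddle if $\nabla f(x^\star)=0$ and $\nabla^2f(x^\star)$ has a negative
eigenvalue. It may be degenerate or non-isolated.
\end{definition}

\begin{definition}[Regular Schedule]
A schedule is regular if it is nonincreasing and there are finite $K$ and $m_0$ such that
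$1/\eta_{k+1}-1/\eta_k\le K$ for all $k$ and $\sum_k\eta_k^{m_0}<\infty$. We set $\Lambda=1+K$.
\end{definition}

Every schedule $\eta_k=c(k+1)^{-\rho}$ with $\rho\in(0,1]$ is regular. A regular schedule satisfies
\begin{equation}\label{eq:reg}
\eta_k/\eta_{k+1}\le1+K\eta_k,\qquad \eta_{k+1}\ge\eta_k(1-K\eta_k).
\end{equation}

\begin{assumption}[Unbiased Noise with a Bounded $\alpha$-Moment]\label{as:mom}
For some $\sigma$ and all $k$, $\E_k\xi_k=0$ and $\E_k\|\xi_k\|^\alpha\le\sigma^\alpha$.
\end{assumption}

\begin{assumption}[Uniform Excitation]\label{as:exc}
For some $\kappa>0$, all $k$ and all unit vectors $e$, $\E_k|\langle\xi_k,e\rangle|\ge\kappa$.
\end{assumption}

Noise satisfying both assumptions is called \emph{admissible}. For centered noise,
Assumption~\ref{as:exc} is the condition of \citet{pem90} and \citet{mhkc20}. By Jensen's inequality
it is preserved when a conditionally independent centered vector is added.

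\begin{assumption}[H\"older Continuous Hessian]\label{as:hol}
$f\in C^2(\R^d)$, and $\nabla^2f$ is $s$-H\"older on bounded sets.
\end{assumption}

We use two published inequalities for real martingale differences $D_j$, due respectively to
\citet{vbe65} and \citet{bur73}:
\begin{equation}\label{eq:mart}
\E\Big|\sum_jD_j\Big|^\alpha\le2\sum_j\E|D_j|^\alpha,\qquad
t\,\Pr\Big(\sum_jD_j^2>t^2\Big)\le3\,\E\Big|\sum_jD_j\Big|\quad(t>0).
\end{equation}

\section{Saddle Avoidance by Standard SGD under Heavy-Tailed Noise}\label{sec:avoid}

\begin{theorem}[Avoidance for $\min\{\alpha,1+s\}\ge p$]\label{thm:avoid}
Let Assumptions~\ref{as:mom}--\ref{as:hol} hold with $\min\{\alpha,1+s\}\ge p$. If $\eta_k$ is
nonincreasing, $\eta_k\to0$ and $\sum_k\eta_k^p=\infty$, then the iterates \eqref{eq:sgd} satisfy
\[
\Pr(x_k\text{ converges to a strict saddle})=0 .
\]
\end{theorem}

\subsection{Auxiliary Lemmas}

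The first two lemmas are deterministic and the last two are probabilistic. All four are proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}[A H\"older Smooth Unstable Coordinate]\label{lem:U}
Let Assumption~\ref{as:hol} hold, let $0$ be a strict saddle, and let $1<\beta\le1+s$. There are
$r>0$ and a vector field $F$, equal to $-\nabla f$ on $\{\|x\|\le r\}$, whose derivative is bounded
and $(\beta-1)$-H\"older on $\R^d$. Moreover there are $\lambda>0$, a subspace $E\ne\{0\}$ and a
differentiable map $U:\R^d\to E$ such that, for all $x,y$, all unit $e\in E$ and all $t\ge0$,
\begin{gather*}
1\le\|DU(x)^\top e\|\le2,\qquad \|U(x+y)-U(x)-DU(x)y\|\le C\|y\|^\beta,\\
\|U(\Phi_t(x))\|\ge e^{\lambda t/2}\|U(x)\|,
\end{gather*}
where $\Phi$ is the flow of $F$.
\end{lemma}

\begin{lemma}[Ascent Inequality over a Window]\label{lem:window}
In the setting of Lemma~\ref{lem:U} there are $T_0\in(0,1]$ and $C$ such that the following holds
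for all $T\le T_0$. Let $z_{j+1}=z_j+\eta_jF(z_j)+m_j$ for $k\le j<k'$, where $\|z_k\|\le r$,
$\eta_j\le\epsilon$ and $T\le\sum_j\eta_j\le2T$. Put $M=\max_{k\le i<k'}\|\sum_{j=k}^im_j\|$. Then
\[
\|U(z_{k'})\|\ge\Big(1+\frac{\lambda T}2\Big)\|U(z_k)\|+\sum_j\langle u_j,m_j\rangle
-C(M^\beta+\epsilon),
\]
where $\frac12\le\|u_j\|\le4$ and the $u_j$ are measurable functions of $z_k$ and the steps only.
\end{lemma}

\begin{lemma}[Excitation of a Heavy-Tailed Martingale]\label{lem:exc}
Let $X_j$, $k\le j<k'$, be real and $\F_{j+1}$-measurable, with $\E_jX_j=0$,
$\E_j|X_j|\ge\kappa'>0$ and $\E_j|X_j|^\alpha\le(\sigma')^\alpha$. For deterministic $c_j>0$,
\[
\E_k\Big(\sum_jc_jX_j\Big)_+\ge c_\star\Big(\sum_jc_j^2\Big)^{1/2},\qquad
c_\star=\frac{\kappa'}{12}\Big(\frac{\kappa'}{2\sigma'}\Big)^q .
\]
\end{lemma}

Classical proofs show that each attempt to escape succeeds with probability bounded away from zero.
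Under heavy tails, the chance of escaping from a given window can tend to zero. The next lemma adds
up these small chances.

\begin{lemma}[Escape Criterion]\label{lem:escape}
Let $Y_n\ge0$ be adapted to a filtration $(\G_n)$, and let $\nu$ be a stopping time. Let
$0<w_n\le a_n$ be two deterministic nonincreasing sequences, and let $b,\delta,C_0>0$. Suppose that
on $\{\nu>n\}$,
\[
Y_{n+1}\ge(1+b)Y_n+\zeta_n-\rho_n ,
\]
where $\zeta_n$ and $\rho_n\ge0$ are $\G_{n+1}$-measurable and
\[
\E[\zeta_n\mid\G_n]=0,\qquad\E[|\zeta_n|^\alpha\mid\G_n]\le(C_0a_n)^\alpha,\qquad
\E[\rho_n\mid\G_n]\le\delta w_n .
\]
Call $n$ \emph{excited} if $\E[(\zeta_n)_+\mid\G_n]\ge3\delta w_n$ almost surely on $\{\nu>n\}$. Let
$N=\lceil1/b\rceil$, and let $\mathcal I$ be the set of $n$ for which $n,\dots,n+N-1$ are all
excited. If $\sum_{n\in\mathcal I}(w_n/a_n)^q=\infty$, then $\Pr(\nu=\infty,\ \sup_nY_n<\infty)=0$.
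\end{lemma}

\subsection{Proof of Theorem~\ref{thm:avoid}}

\begin{proof}
\textbf{Localization.} Translate a given strict saddle to $0$ and apply Lemma~\ref{lem:U} with
$\beta=p$, which is allowed because $p\le1+s$. We show that for all large $k_0$,
\begin{equation}\label{eq:local}
\Pr(\|x_k\|\le r\text{ for all }k\ge k_0)=0 .
\end{equation}
This suffices. Countably many of the resulting open balls cover all strict saddles, and a sequence
that converges to a strict saddle eventually stays in one of them.

\textbf{Windows.} Take $T\le T_0$ and $k_0$ with $\eta_{k_0}\le T$, both to be fixed below. Define
$z_{k_0}=x_{k_0}$ and $z_{k+1}=z_k+\eta_kF(z_k)-\eta_k\xi_k$. On the event in \eqref{eq:local} we have
$z_k=x_k$ for all $k\ge k_0$. Since $\sum\eta_k=\infty$, we can let $k_{n+1}$ be the first index with
$\sum_{k_n\le j<k_{n+1}}\eta_j\ge T$. This sum is at most $2T$. Put
\[
\epsilon_n=\eta_{k_n},\quad\G_n=\F_{k_n},\quad Y_n=\|U(z_{k_n})\|,\quad
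\nu=\inf\{n:\|z_{k_n}\|>r\},\quad a_n=\epsilon_n^{1/q},\quad w_n=\epsilon_n^{1/2}.
\]
Lemma~\ref{lem:window} with $m_j=-\eta_j\xi_j$ gives the recursion of Lemma~\ref{lem:escape}, with
\[
b=\lambda T/2,\qquad\zeta_n=-\sum_j\eta_j\langle u_j,\xi_j\rangle,\qquad
\rho_n=C(M_n^p+\epsilon_n).
\]
Here the sum runs over the $n$-th window and the $u_j$ are $\G_n$-measurable. In particular
$\zeta_n$ is conditionally centered.

\textbf{Moment bounds.} We have $\sum_j\eta_j^\alpha\le2T\epsilon_n^{\alpha-1}=2Ta_n^\alpha$. The
first inequality in \eqref{eq:mart}, applied also to each coordinate, and Doob's inequality give
\[
\E[|\zeta_n|^\alpha+M_n^\alpha\mid\G_n]\le CTa_n^\alpha .
\]
Because $p\le\alpha$, Lyapunov's inequality now bounds the H\"older remainder. Using $a_n^p=w_n$,
\begin{equation}\label{eq:rem}
\E[\rho_n\mid\G_n]\le C\big(T^{p/\alpha}+\epsilon_n^{1/2}\big)w_n ,
\end{equation}
where $C$ does not depend on $T$ or $k_0$.

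\textbf{Excitation.} If $\epsilon_{n+1}\ge\epsilon_n/2$, then $\sum_j\eta_j^2\ge T\epsilon_n/2$.
Lemma~\ref{lem:exc} with $\kappa'=\kappa/2$ and $\sigma'=4\sigma$ shows that such an $n$ is excited
for $\delta=\frac13c_\star\sqrt{T/2}$. Since $\alpha<2$, we have $p/\alpha>1/2$. We may therefore fix
$T$ so small, and then take $k_0$ so large, that the right side of \eqref{eq:rem} is at most
$\delta w_n$ for all $n$.

\textbf{Summation.} We have $(w_n/a_n)^q=\epsilon_n^{p-1}$ and
$2T\sum_n\epsilon_n^{p-1}\ge\sum_{k\ge k_0}\eta_k^p=\infty$. If $n\notin\mathcal I$, then
$\epsilon_{n+N}<\epsilon_n/2$, so $\epsilon_n^{p-1}\le C(\epsilon_n^{p-1}-\epsilon_{n+N}^{p-1})$.
These differences are nonnegative and have a finite sum over all $n$. Hence
$\sum_{n\in\mathcal I}\epsilon_n^{p-1}=\infty$. The sequence $Y_n$ is bounded on $\{\nu=\infty\}$, so
Lemma~\ref{lem:escape} gives $\Pr(\nu=\infty)=0$. This implies \eqref{eq:local}.
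\end{proof}

\section{Convergence of Standard SGD to Saddles under Heavy-Tailed Noise}\label{sec:trap}

The step-size condition is necessary at every saddle of every objective, already for independent and
identically distributed samples.

\begin{theorem}[Trapping for $\sum\eta_k^p<\infty$]\label{thm:steps}
Let $f\in C^2(\R^d)$, let $x^\star$ be any critical point, and let the schedule be regular with
$\sum_k\eta_k^p<\infty$. There is a random $C^2$ loss $\ell$ with $\E\ell=f$ such that SGD on
i.i.d.\ copies of $\ell$ has admissible noise and $\Pr(x_k\to x^\star)>0$ for every $x_0$.
\end{theorem}

When the condition on the exponents fails, larger steps do not help.

\begin{theorem}[Trapping for $\min\{\alpha,1+s\}<p$]\label{thm:curv}
Let $\min\{\alpha,1+s\}<p$ and let the schedule be regular. There are $f:\R^2\to\R$ satisfying
Assumption~\ref{as:hol}, with a nondegenerate strict saddle at $0$, and admissible noise such that
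$\Pr(x_k\to0)>0$ for every $x_0$. The conditional law of $\xi_k$ depends only on $k$ and $x_k$. If
$\alpha<3/2$, then $f$ can be taken real analytic.
\end{theorem}

Theorem~\ref{thm:curv} is proved in Appendix~\ref{app:curv}. Its proof uses $f$ only near $0$, so $f$
can also be made coercive.

\subsection{Proof of Theorem~\ref{thm:steps}}

\begin{proof}
\textbf{The loss.} Let $x^\star=0$. Take a smooth cutoff $\chi$ that equals $1$ for $\|x\|\le1/2$ and
is supported in the open unit ball. Put $\phi(x)=\chi(x)\big(\frac\Lambda2\|x\|^2-f(x)+f(0)\big)$, so
that $|\phi(x)|\le C\|x\|^2$ and $\|\nabla\phi(x)\|\le C\|x\|$. Take a smooth $\psi$ supported in
$(1,2)$ with $q\int\psi(t)\,dt/t=1$. Let $\omega\sim\mathcal N(0,I)$, and let $Z$ be independent of
$\omega$ with $\Pr(Z>t)=t^{-q}$ for $t\ge1$. Define
\[
\ell(x;\omega,Z)=f(x)+\langle\omega,x\rangle+\phi(x)\big(1-Z^q\psi(Z\|x\|)\big).
\]
For $0<\|x\|\le1$ we have $\E[Z^q\psi(Z\|x\|)]=q\int_1^\infty\psi(t\|x\|)\,dt/t=1$. Hence $\E\ell=f$.

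\textbf{Admissibility.} The gradient of $\phi(x)Z^q\psi(Z\|x\|)$ vanishes unless $1<Z\|x\|<2$. This
event has probability at most $\|x\|^q$, and on it the gradient has norm at most $C\|x\|^{1-q}$. We
may thus differentiate under the expectation at $x\ne0$, while at $x=0$ the noise equals $\omega$. So
the noise is centered. Its $\alpha$-th moment is bounded uniformly in $x$ because $\alpha(1-q)+q=0$.
The independent term $\omega$ supplies the excitation.

\textbf{Trapping.} Take $k_0\ge1$ with $\Lambda\eta_{k_0}\le1$. Because of the Gaussian term, the
event $\|x_{k_0}\|^2\le\eta_{k_0}$ has positive probability. Condition on such a value of $x_{k_0}$
and define
\[
y_{k_0}=x_{k_0},\qquad y_{k+1}=(1-\Lambda\eta_k)y_k-\eta_k\omega_k .
\]
If $\E\|y_k\|^2\le d\eta_k$, then
$\E\|y_{k+1}\|^2\le d\eta_k(1-\Lambda\eta_k+\eta_k)\le d\eta_{k+1}$ by \eqref{eq:reg}. This bound
therefore holds for all $k\ge k_0$. Since $y_k$ is Gaussian, $\E\|y_k\|^q\le C\eta_k^p$. It follows
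that $\sum_k\|y_k\|^q<\infty$, and so $y_k\to0$, almost surely. As $Z_k$ is independent of $y_k$,
\[
\Pr\big(\|y_k\|>\tfrac12\text{ or }Z_k\|y_k\|>1\text{ for some }k\ge k_0\big)
\le(2^q+1)\,C\sum_{k\ge k_0}\eta_k^p ,
\]
which is less than $1$ for large $k_0$. Outside this event,
$\nabla\ell(y_k;\omega_k,Z_k)=\Lambda y_k+\omega_k$ for all $k\ge k_0$, and induction gives $x_k=y_k$.
\end{proof}

\begin{remark}[Clipping with Growing Thresholds]
Suppose that gradients are clipped at thresholds $\gamma_k\ge k^c$ for some $c>0$. Gaussian tail
bounds give $\sum_{k\ge k_0}\Pr(\|\Lambda y_k+\omega_k\|>\gamma_k)\to0$ as $k_0\to\infty$. Hence
clipped SGD, started at time $k_0$ within distance $\eta_{k_0}^{1/2}$ of $x^\star$, also converges to
$x^\star$ with probability tending to one.
\end{remark}

\section{Convergence of Perturbed SGD to Local Minimizers}\label{sec:pert}

Let $\omega_k\sim\mathcal N(0,I)$ be $\F_{k+1}$-measurable and independent of $(\F_k,\xi_k)$. By
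\emph{perturbed SGD} we mean
\begin{equation}\label{eq:psgd}
x_{k+1}=x_k-\eta_k\big(\nabla f(x_k)+\xi_k\big)+\eta_k^{1/2+1/q}\,\omega_k .
\end{equation}

\begin{theorem}[Avoidance for All $\alpha$ and $s$]\label{thm:pert}
Let Assumptions~\ref{as:mom} and~\ref{as:hol} hold and let the schedule be regular. Almost surely,
the iterates \eqref{eq:psgd} do not converge to a strict saddle.
\end{theorem}

\begin{proof}
Use the localization and the windows from the proof of Theorem~\ref{thm:avoid}, now with
\[
\beta=\min\{\alpha,1+s\},\quad T=T_0,\quad c_j=\eta_j^{1/2+1/q},\quad
m_j=c_j\omega_j-\eta_j\xi_j,\quad w_n=a_n=\epsilon_n^{1/q}.
\]
By \eqref{eq:reg}, $\epsilon_{n+1}\ge e^{-2KT}\epsilon_n$. Hence $a_n^2/C\le\sum_jc_j^2\le2Ta_n^2$ on
the $n$-th window. Bounding the Gaussian part in $L^2$ and the other part as before, we get
$\E[|\zeta_n|^\alpha+M_n^\alpha\mid\G_n]\le Ca_n^\alpha$.

Write $\zeta_n=\sum_jc_jX_j$ with $X_j=\langle u_j,\omega_j-\eta_j^{1/2-1/q}\xi_j\rangle$. The
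conditional $\alpha$-th moments of $X_j$ are bounded because $q>2$, and
$\E_j|X_j|\ge\E_j|\langle u_j,\omega_j\rangle|\ge1/3$. By Lemma~\ref{lem:exc}, every $n$ is excited
for some $\delta>0$ that does not depend on $k_0$. Lyapunov's inequality gives
$\E[\rho_n\mid\G_n]\le C(a_n^\beta+\epsilon_n)$, which is at most $\delta w_n$ for large $k_0$. Since
$w_n/a_n=1$, Lemma~\ref{lem:escape} applies and yields \eqref{eq:local}.
\end{proof}

\begin{corollary}[Convergence to Local Minimizers]\label{cor:min}
Let $f$ be coercive, satisfy Assumption~\ref{as:hol} and have a bounded Lipschitz gradient. Suppose
that it has finitely many critical points, each a local minimizer or a strict saddle. Let the
schedule be regular.
\begin{enumerate}
\item[(i)] If $1+s\ge p$, $\sum\eta_k^\alpha<\infty$ and $\sum\eta_k^p=\infty$, then SGD with
admissible noise converges almost surely to a local minimizer.
\item[(ii)] If $\alpha\le3/2$ and $f$ has a strict saddle, then, whatever the regular schedule, the
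conclusion of (i) fails for some admissible noise.
\item[(iii)] If $\sum\eta_k^\alpha<\infty$, then under Assumption~\ref{as:mom} perturbed SGD
converges almost surely to a local minimizer, for every $\alpha$ and $s$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Conclusion and Future Directions}\label{sec:concl}

For regular schedules, condition \eqref{eq:criterion} is the exact form that the classical avoidance
theorem takes under infinite variance, boundary cases included. Convergence and avoidance constrain
the steps from opposite sides. Plain SGD can meet both constraints only when $\alpha>3/2$, whereas
the perturbed method meets them for every $\alpha>1$.

The characterization is a worst-case statement over admissible noise, and particular noise models
may behave better. The noise in Theorem~\ref{thm:curv} depends on the iteration number, and we do not
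know whether the condition $\min\{\alpha,1+s\}\ge p$ remains necessary for i.i.d.\ sample losses. The
corresponding thresholds for momentum and normalized methods are also left open.

\appendix
\section{Literature Review}\label{app:lit}

\subsection{Review of Almost Sure Saddle Avoidance}

\citet{pem90} proved avoidance for bounded noise by tracking the distance to an invariant manifold.
\citet{ben99} extended the method to more general unstable sets, for vector fields whose derivative
is H\"older with exponent above $1/2$. We follow this geometric strategy, and Lemma~\ref{lem:U} is a
version of the standard Lyapunov--Perron construction. \citet{mhkc20} and \citet{ly23} treat saddle
manifolds under bounded and locally bounded noise, respectively. \citet{bd96} state an avoidance
theorem under second moments. \citet{rt23} point out gaps in its proof and establish a corrected
version with a moment of order above two.

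\citet{qmmz26} replace excitation by random initialization. They assume invertible update maps,
equicontinuous sample Jacobians and pathwise summability conditions, which they verify for i.i.d.\
samples under moment assumptions that include finite variance. These structural hypotheses neither
imply nor follow from ours. Convergence of stochastic methods to non-minimizers has been shown for
constant large steps \citep{zi22} and for nonsmooth objectives \citep{lh26}. Our examples have
vanishing steps, twice differentiable objectives and uniformly exciting noise.

\subsection{Review of SGD with Heavy-Tailed Noise}

The pairing of a H\"older exponent with a noise moment, which we take from \citet{zm26}, also appears
in the rates of \citet{fhl25} and in the Lyapunov functions of \citet{nnnm26}. The latter prove that
$\sum\eta_k^\alpha<\infty$ gives almost sure convergence under a global drift condition, and that it
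is sharp for polynomial steps. The convergence and divergence arguments in Appendix~\ref{app:cor} are
of this known kind. Hiding a bias behind a rare large gradient is the device behind the lower bounds
of \citet{zhang20}, and Theorem~\ref{thm:steps} uses a state-dependent form of it. Adding noise to the
updates goes back at least to \citet{gm91}, and was used against saddles by \citet{ge15}. What
Theorem~\ref{thm:pert} adds is a scale that overcomes heavy-tailed noise while preserving
convergence.

\section{Proofs of Lemmas Needed for Theorem~\ref{thm:avoid}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:U}}
\begin{proof}
Let $A=-\nabla^2f(0)$. Let $E$ be spanned by the eigenvectors of $A$ with positive eigenvalues, and
let $\lambda$ be the least such eigenvalue. Let $P$ be the orthogonal projection onto $E$ and
$Q=I-P$. For $t\ge0$ we have $\|e^{tA}Q\|\le1$ and $\|e^{-tA}P\|\le e^{-\lambda t}$. With a smooth,
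compactly supported $\chi$ equal to $1$ on the unit ball, put
\[
N(x)=\chi(x/r)\big(-\nabla f(x)-Ax\big),\qquad F(x)=Ax+N(x).
\]
Then $DN$ is globally $(\beta-1)$-H\"older, and $\|DN\|\le Cr^s\le\lambda/24$ for small $r$.

\textbf{The invariant graph.} Let $\mathcal X_\mu$ be the space of continuous paths with
$\|z\|_\mu=\sup_{t\ge0}e^{-\mu t}\|z(t)\|<\infty$. For $\mu\in\{\lambda/4,\lambda/2\}$ the operator
\[
(\mathcal Sz)(t)=\int_0^te^{(t-t')A}Qz(t')\,dt'-\int_t^\infty e^{(t-t')A}Pz(t')\,dt'
\]
has norm at most $1/\mu+1/(\lambda-\mu)\le6/\lambda$ on $\mathcal X_\mu$. So for $v\in E^\perp$ the
map $z\mapsto e^{tA}v+\mathcal SN(z)$ is a $\frac14$-contraction of $\mathcal X_{\lambda/4}$. Its
fixed point $z_v$ satisfies $\|z_v-z_{v'}\|_{\lambda/4}\le\frac43\|v-v'\|$. Hence
$h(v)=Pz_v(0)=(\mathcal SN(z_v))(0)$ is $\frac13$-Lipschitz. By variation of constants, the $z_v$ are
exactly the orbits of $F$ that lie in $\mathcal X_{\lambda/4}$. Time shifts preserve this space, so the
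graph $\{v+h(v)\}$ is forward invariant.

\textbf{Regularity.} For $w\in E^\perp$, let $Zw\in\mathcal X_{\lambda/4}$ solve the linear equation
$Zw=e^{tA}w+\mathcal S(DN(z_v)Zw)$. The path $g=z_{v+w}-z_v-Zw$ satisfies
$g=\mathcal S(DN(z_v)g+R)$, where $\|R(t)\|\le C\|z_{v+w}(t)-z_v(t)\|^\beta$. Since $\beta\le2$, we get
$\|R\|_{\lambda/2}\le C\|w\|^\beta$ and then $\|g\|_{\lambda/2}\le C\|w\|^\beta$. Evaluating at $t=0$
shows that $h$ is differentiable, with Taylor remainder at most $C\|w\|^\beta$.

\textbf{The coordinate.} Put $U(x)=Px-h(Qx)$, which inherits this remainder bound. For a unit
$e\in E$, the vector $DU(x)^\top e$ is the sum of $e$ and a vector in $E^\perp$ of norm at most
$1/3$. This gives the first claim. The point $x'=x-U(x)$ lies on the graph and $DU(x')=DU(x)$, so
invariance gives $DU(x)F(x')=0$. Therefore
\[
DU(x)F(x)=AU(x)+DU(x)\big(N(x)-N(x')\big),
\]
and $\langle U,DU\,F\rangle\ge(\lambda-\lambda/12)\|U\|^2$. Integrating along the flow completes the
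proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}
\begin{proof}
Let $L=\sup\|DF\|$ and $T_0=\min\{1,1/(4L)\}$. Then $t=\sum_j\eta_j$ satisfies $tL\le1/2$. Define
$y_k=z_k$ and $y_{j+1}=y_j+\eta_jF(y_j)$. Since $\|z_k\|\le r$, the error bound for Euler's method
gives $\|y_{k'}-\Phi_t(z_k)\|\le C\sum_j\eta_j^2\le C\epsilon$.

The differences $\Delta_j=z_j-y_j$ satisfy $\max_j\|\Delta_j\|\le M+tL\max_j\|\Delta_j\|$, so
$\|\Delta_j\|\le2M$. By the H\"older continuity of $DF$,
\[
\Delta_{j+1}=(I+\eta_jDF(y_j))\Delta_j+m_j+O(\eta_jM^\beta).
\]
Hence $\Delta_{k'}=\sum_j\Pi_jm_j+O(M^\beta)$, where $\Pi_j$ is the ordered product of the matrices
$I+\eta_iDF(y_i)$ over $j<i<k'$. Its singular values lie in $[1-tL,e^{tL}]\subset[\frac12,2]$.
Expanding $U$ at $y_{k'}$ by Lemma~\ref{lem:U}, we obtain
\[
U(z_{k'})=U(\Phi_t(z_k))+\sum_jDU(y_{k'})\Pi_jm_j+O(M^\beta+\epsilon).
\]
Let $e\in E$ be the direction of $U(\Phi_t(z_k))$, or a fixed unit vector if this is zero. Take the
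inner product with $e$ and set $u_j=\Pi_j^\top DU(y_{k'})^\top e$. The claims now follow from the
other two bounds of Lemma~\ref{lem:U}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exc}}
\begin{proof}
Work conditionally on $\F_k$. Let $V=\sum_jc_j^2$ and $S=V^{-1}\sum_jc_j^2|X_j|$. Then
$\E S\ge\kappa'$, and $\E S^\alpha\le(\sigma')^\alpha$ by convexity. H\"older's inequality gives
$\kappa'\le\kappa'/2+\sigma'\,\Pr(S>\kappa'/2)^{1/q}$, so that
$\Pr(S>\kappa'/2)\ge(\kappa'/(2\sigma'))^q$. By Cauchy--Schwarz, $\sum_jc_j^2X_j^2\ge VS^2$. The second
inequality in \eqref{eq:mart} with $t=\kappa'\sqrt V/2$ gives $\E|\sum_jc_jX_j|\ge2c_\star\sqrt V$.
The sum is centered, so its positive part has half of this expectation.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}
\begin{proof}
Let $\Gamma=\{\nu=\infty,\ \sup_nY_n<\infty\}$, and set $\zeta_n=\rho_n=0$ on $\{\nu\le n\}$.

\textbf{Step 1: On $\Gamma$, eventually $Y_n<Ha_n$.} We have
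$\E[|\zeta_n|+\rho_n\mid\G_n]\le(C_0+\delta)a_n$, and $a_n$ is nonincreasing. By Markov's inequality
and a union bound there is a constant $H$ such that, for each $n$, the event
\[
|\zeta_{n+j}|+\rho_{n+j}\le\tfrac b2\big(1+\tfrac b2\big)^jHa_n\quad\text{for all }j\ge0
\]
has probability at least $1/2$ given $\G_n$. If it occurs, $Y_n\ge Ha_n$ and $\nu=\infty$, then
induction gives $Y_{n+j}\ge(1+b/2)^jHa_n\to\infty$. Thus $\Pr(\Gamma\mid\G_n)\le1/2$ on
$\{Y_n\ge Ha_n\}$. By L\'evy's zero--one law, almost surely on $\Gamma$ we have $Y_n<Ha_n$ for all large
$n$. It therefore suffices to show, for each $n_0$, that
\[
\tau=\inf\{n\ge n_0:\ \nu\le n\text{ or }Y_n\ge Ha_n\}
\]
is finite almost surely.

\textbf{Step 2: The cost of stopping.} For $n\ge n_0$ and $y\ge0$ define
\[
\pi_n=\Pr(\tau=n+1),\qquad G_n(y)=\E[(Y_n-yw_n)_+;\ \tau>n],\qquad
\widehat Y_n=(1+b)Y_n+\zeta_n-\rho_n .
\]
On $\{\tau>n\}$ we have $\widehat Y_n\le(1+b)Ha_n+|\zeta_n|$. H\"older's inequality then gives
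$\E[(\widehat Y_n)_+;\ \tau=n+1]\le\ell_n$, where $\ell_n=((1+b)H+C_0)a_n\pi_n^{1/q}$. Since
$w_{n+1}\le w_n$,
\begin{equation}\label{eq:kill}
G_{n+1}(y)\ge\E[(\widehat Y_n-yw_n)_+;\ \tau>n]-\ell_n .
\end{equation}

\textbf{Step 3: Upper bound from the instability.} Let $R=N\delta$, so that $bR\ge\delta$. On
$\{\tau>n\}$, Jensen's inequality gives
\[
\E[(\widehat Y_n-Rw_n)_+\mid\G_n]\ge\big((1+b)Y_n-(R+\delta)w_n\big)_+\ge(1+b)(Y_n-Rw_n)_+ .
\]
By \eqref{eq:kill}, $(1+b)G_n(R)\le G_{n+1}(R)+\ell_n$. The sequence $G_n(R)\le Ha_n$ is bounded, so
iterating yields
\begin{equation}\label{eq:upper}
G_n(R)\le\sum_{j\ge0}(1+b)^{-j-1}\ell_{n+j}.
\end{equation}

\textbf{Step 4: Lower bound from the excitation.} Let $n$ be excited and put $z=Y_n-yw_n$. On
$\{\tau>n,\ z\ge0\}$,
\begin{align*}
\E[(\widehat Y_n-(y+\delta)w_n)_+\mid\G_n]&\ge\E[(z+\zeta_n)_+\mid\G_n]-2\delta w_n\\
&\ge\max\{z,3\delta w_n\}-2\delta w_n\ \ge\ \max\{z/3,\ \delta w_n\}.
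\end{align*}
With \eqref{eq:kill} this gives $G_{n+1}(y+\delta)\ge G_n(y)/3-\ell_n$. For $y=0$ it also gives
$G_{n+1}(\delta)\ge\delta w_n\Pr(\tau>n)-\ell_n$. Chaining these bounds over $N$ steps, for
$n\in\mathcal I$ with $n\ge n_0$,
\begin{equation}\label{eq:lower}
G_{n+N}(R)\ge3^{1-N}\delta w_n\Pr(\tau=\infty)-\sum_{j=0}^{N-1}\ell_{n+j}.
\end{equation}

\textbf{Step 5: Combining.} By \eqref{eq:upper}, \eqref{eq:lower} and the monotonicity of $a_n$,
\[
w_n\Pr(\tau=\infty)\le Ca_n\sum_{j\ge0}(1+b)^{-j}\pi_{n+j}^{1/q}.
\]
Divide by $a_n$, raise to the power $q$, apply Jensen's inequality to the geometric weights, and sum
over $n$. Since $\sum_n\pi_n\le1$,
\[
\Pr(\tau=\infty)^q\sum_{n\in\mathcal I,\ n\ge n_0}(w_n/a_n)^q
\le C\sum_{j\ge0}(1+b)^{-j}\sum_{n\ge n_0}\pi_{n+j}<\infty .
\]
The series on the left diverges, so $\Pr(\tau=\infty)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:curv}}\label{app:curv}

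\begin{proof}
Write $x=(u,v)$, and write $\eta=\eta_k$ within a single step. All estimates are for large $k$.

\textbf{Step 1: The objective.} There are two cases. In both, $h(v)=v|v|^{\beta-1}$.

\emph{Case I: $\alpha<3/2$.} Take $\beta=3$ and
\[
f(u,v)=\Lambda\Big[\frac{v^2-u^2}2+(u-v^3)\psi(v)\Big],\qquad\psi(v)=\frac{4v^3}{1+9v^4}.
\]
On the curve $u=h(v)$ we have $f_u=\Lambda(\psi-v^3)$ and $f_v=\Lambda(v-3v^2\psi)$. Hence
$f_u-h'f_v=0$ there.

\emph{Case II: $\alpha\ge3/2$ and $1+s<p$.} Here $s<1/2$. Take $\beta=1+s$ and
\[
f(u,v)=\Lambda\Big[\frac{v^2-u^2}2+(1+\beta)g(u,v)\Big],\qquad g(u,v)=uv(u^2+v^2)^{s/2}.
\]
The Hessian of $g$ is homogeneous of degree $s$ and smooth away from $0$, so it is $s$-H\"older. Since
$\nabla g(0,v)=(h(v),0)$, we get $\nabla g(h(v),v)=(h(v),0)+O(|v|^{\beta+s})$ for $|v|\le1$. Using
$vh'=\beta h$, it follows that $f_u-h'f_v=O(|v|^{\beta+s})$ on the curve $u=h(v)$.

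In both cases $\nabla f(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(-\Lambda,\Lambda)$.

\textbf{Step 2: The exponents.} Let $e(\mu)=\frac32-\alpha+\mu(\alpha-\beta)$. In Case I, $e(0)>0$. In
Case II, $e(\frac1{2\beta})=(\alpha-1)(p/\beta-1)>0$. Choose $\mu\in(0,\frac1{2\beta})$ near the
corresponding endpoint, and then $\theta\in(0,\mu)$ small, so that
\begin{equation}\label{eq:expo}
\theta<\tfrac12-\mu\beta,\qquad(1+\alpha)\theta<e(\mu),\qquad
\text{and in Case II also }(\mu-\theta)(\beta+s)\ge\tfrac12 .
\end{equation}

\textbf{Step 3: A shrinking tube.} Define
\[
h_k(v)=v(v^2+\eta_k)^{(\beta-1)/2},\qquad U_k(x)=u-h_k(v),\qquad
\mathcal T_k=\big\{x:|U_k(x)|\le\eta_k^{1/2},\ |v|\le\eta_k^{\mu-\theta}\big\}.
\]
The function $(v,t)\mapsto v(v^2+t^2)^{(\beta-1)/2}$ is homogeneous of degree $\beta>1$. On
$[-1,1]^2$ its first derivatives are therefore bounded, and its second derivatives are
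$O((v^2+t^2)^{-1/2})$. Together with \eqref{eq:reg} this gives, for $|v|\le1$,
\begin{equation}\label{eq:hk}
|h_k'|\le C,\quad|h_k''|\le C\eta^{-1/2},\quad|h_{k+1}-h_k|\le C\eta^{3/2},\quad
|h_k-h|+|v|\,|h_k'-h'|\le C\eta^{1/2}.
\end{equation}
On $\mathcal T_k$ we thus have $|u-h(v)|\le C\eta^{1/2}$ and $|f_v|\le C(|v|+\eta^{1/2})$. Since
$\nabla f$ is locally Lipschitz, Step 1 and \eqref{eq:expo} give $|f_u-h'f_v|\le C\eta^{1/2}$ there.
Consequently
\begin{equation}\label{eq:tangent}
|\langle\nabla U_k,\nabla f\rangle|=|f_u-h_k'f_v|\le C\eta^{1/2}\quad\text{on }\mathcal T_k .
\end{equation}

\textbf{Step 4: The noise.} Given $x_k=x$, let $\bar x=(\bar u,\bar v)=x-\eta\nabla f(x)$. We set
\[
x_{k+1}=\bar x+\eta\omega+B\Delta,\qquad\text{that is,}\qquad\xi_k=-\omega-B\Delta/\eta .
\]
Here $\omega$ is uniform on the unit circle. Independently, $B=1$ with probability $\pi/(1+\pi)$ and
$B=-\pi$ otherwise. The vector $\Delta$ and the number $\pi\in(0,1]$ are functions of $(k,x)$. We
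have $\E_kB=0$, $\E_kB^2=\pi$ and $\E_k|B|^\alpha\le2\pi$. The noise is therefore centered and
uniformly exciting, and it is admissible provided that $\pi\|\Delta/\eta\|^\alpha$ is bounded.

Let $k_0$ be large. For $k=k_0-1$, take $\Delta=-\bar x$ and $\pi=(1+\|\bar x\|/\eta)^{-\alpha}$. For
$k<k_0-1$, and for $k\ge k_0$ with $x\notin\mathcal T_k$, take $\Delta=0$ and $\pi=1$. For $k\ge k_0$
and $x\in\mathcal T_k$, let $\varsigma\in\{\pm1\}$ be the sign of $U_k(x)$, with $\varsigma=1$ at zero,
and take
\[
W=\max\{|v|,\eta^\mu\},\quad v'=\varsigma JW,\quad
\Delta=\big(h_k(v')-h_k(\bar v),\ v'-\bar v\big),\quad\pi=\eta^{3/2-\theta}W^{-\beta},
\]
with a constant $J$ chosen next. The jump is a chord of the curve, so
$U_k(\bar x+\Delta)=U_k(\bar x)$.

On $\mathcal T_k$ we have $\eta^{1/2}\le W$, $\|x\|\le CW$ and $|\bar v|\le2W$. Hence
$|h_k(\bar v)|\le C_\beta W^\beta$ and $|h_k'(\bar v)|\le C_\beta W^{\beta-1}$, where $C_\beta$ depends
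only on $\beta$. Also $\varsigma h_k(v')\ge J^\beta W^\beta$. Since $\beta>1$, we can fix $J$ so large
that
\begin{equation}\label{eq:chord}
\varsigma\langle\nabla U_k(\bar x),\Delta\rangle
=\varsigma\big[h_k(v')-h_k(\bar v)-h_k'(\bar v)(v'-\bar v)\big]
\ge\big(J^\beta-C_\beta(J+3)\big)W^\beta\ge W^\beta .
\end{equation}
Moreover $\|\Delta\|\le CW$ and $\eta^\mu\le W\le\eta^{\mu-\theta}$. By \eqref{eq:expo},
\[
\pi\le\eta^{3/2-\theta-\mu\beta}=o(\eta),\qquad
\pi\|\Delta/\eta\|^\alpha\le C\eta^{e(\mu)-(1+\alpha)\theta}\le C .
\]
So the noise is admissible. In Steps 5 and 6, $k\ge k_0$, $x\in\mathcal T_k$, and all estimates are
uniform in $x$. Fix an even integer $m$ with $\theta(m-2)\ge m_0$. Constants may depend on $m$.

\textbf{Step 5: The normal coordinate.} By \eqref{eq:hk}, a displacement of size $O(\eta)$ changes
$U_k$ by its linear term plus $O(\eta^{3/2})$. We apply this to each part of the step.
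\begin{itemize}
\item The move from $x$ to $\bar x$ changes $U_k$ by $O(\eta^{3/2})$, by \eqref{eq:tangent}.
\item If $B=1$, the move $B\Delta$ leaves $U_k$ unchanged. If $B=-\pi$, it has size $O(\eta)$, and by
\eqref{eq:chord} the change in $\varsigma U_k$ is at most $-\eta^{3/2-\theta}+C\eta^{3/2}$.
\item The move $\eta\omega$ contributes a centered term of size $O(\eta)$, plus $O(\eta^{3/2})$.
\item Replacing $U_k$ by $U_{k+1}$ contributes $O(\eta^{3/2})$.
\end{itemize}
Thus $D=U_{k+1}(x_{k+1})-U_k(x)$ satisfies $|D|\le C\eta$ and
$\varsigma\,\E_kD\le-\frac12\eta^{3/2-\theta}$. Put $z_k=U_k(x_k)/\eta_k^{1/2}$, so that $|z_k|\le1$.
Expanding the $m$-th power, and using $(\eta_k/\eta_{k+1})^{m/2}\le1+C\eta$, we get
\[
\E_kz_{k+1}^m\le z_k^m+\eta|z_k|^{m-2}\Big(C-\frac m2\eta^{-\theta}|z_k|\Big)+C\eta^{m/2}.
\]
The bracket is positive only if $|z_k|\le C\eta^\theta$. Since $\theta<1/2$, this gives
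\begin{equation}\label{eq:z}
\E_kz_{k+1}^m\le z_k^m+C\eta^{1+\theta(m-2)} .
\end{equation}

\textbf{Step 6: The tangential coordinate.} The increment $\Xi=v_{k+1}-v$ satisfies
\[
|\Xi|\le CW,\qquad\E_k\Xi=-\eta f_v=-\eta\Lambda v+o(\eta W),\qquad
\E_k\Xi^2\le C(\eta^2+\pi W^2)=o(\eta W^2),
\]
where the last equality uses $\mu<1/2$. Since $W^m\le v^m+\eta^{\mu m}$ and $m\Lambda-1\ge mK$,
\[
\E_kv_{k+1}^m\le(1-m\Lambda\eta)v^m+o(\eta W^m)\le e^{-mK\eta}v^m+\eta^{1+\mu m}.
\]
Put $y_k=v_k/\eta_k^{\mu-\theta}$. By \eqref{eq:reg},
$(\eta_k/\eta_{k+1})^{(\mu-\theta)m}\le e^{mK\eta}$, and therefore
\begin{equation}\label{eq:y}
\E_ky_{k+1}^m\le y_k^m+C\eta^{1+\theta m}.
\end{equation}

\textbf{Step 7: Conclusion.} Let $V_k=z_k^m+y_k^m$ and $\tau=\inf\{k\ge k_0:V_k>1\}$. For
$k_0\le k<\tau$ we have $x_k\in\mathcal T_k$, so \eqref{eq:z} and \eqref{eq:y} give
$\E_kV_{k+1}\le V_k+C\eta_k^{m_0}$. Applying this to the stopped process yields
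\[
\Pr(\tau<\infty\mid\F_{k_0})\le V_{k_0}+C\sum_{k\ge k_0}\eta_k^{m_0}.
\]
Whatever $x_0$ is, $B=1$ at time $k_0-1$ with positive probability. In that case
$\|x_{k_0}\|=\eta_{k_0-1}$, so $V_{k_0}\le C\eta_{k_0}^{m/2}$, and the right side is below $1/2$ once
$k_0$ is large. Hence $\Pr(\tau=\infty)>0$. On this event $x_k\in\mathcal T_k$ for all $k\ge k_0$, and
so $x_k\to0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:min}}\label{app:cor}

\begin{proof}
\textbf{Parts (i) and (iii).} A bounded Lipschitz gradient is globally $(\alpha-1)$-H\"older. The
H\"older descent inequality, used as in \citet{zm26}, gives for SGD
\[
\E_kf(x_{k+1})\le f(x_k)-\eta_k\|\nabla f(x_k)\|^2+C\eta_k^\alpha .
\]
By Lipschitz smoothness, the Gaussian term of \eqref{eq:psgd} adds at most $C\eta_k^{1+2/q}$. This is
$O(\eta_k^\alpha)$ because $1+2/q-\alpha=(\alpha-1)(2-\alpha)/\alpha>0$. For both methods the
supermartingale convergence theorem now shows that, almost surely, $f(x_k)$ converges and
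$\sum_k\eta_k\|\nabla f(x_k)\|^2<\infty$. By coercivity the iterates are bounded. The martingales
$\sum\eta_k\xi_k$ and $\sum\eta_k^{1/2+1/q}\omega_k$ are bounded in $L^\alpha$ and $L^2$ respectively,
so they converge almost surely.

A regular schedule has $\sum\eta_k=\infty$. For large $k$, consider a window that starts at $k$ and
has total step between $1$ and $2$. The least gradient norm on this window tends to zero as
$k\to\infty$. So does the diameter of the iterates in it, by Cauchy--Schwarz and the convergence of
the martingales. Hence $\nabla f(x_k)\to0$ and $x_{k+1}-x_k\to0$. As the critical set is finite, $x_k$
converges to a critical point. In (i), the two summability conditions force $\alpha>p$, so
Theorem~\ref{thm:avoid} excludes the strict saddles. In (iii), Theorem~\ref{thm:pert} excludes them.

\textbf{Part (ii).} Here $p\ge\alpha$. If $\sum\eta_k^\alpha<\infty$, then $\sum\eta_k^p<\infty$, and
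Theorem~\ref{thm:steps} applies at a strict saddle. Otherwise let $\xi_k=\omega_k+B_ke/\eta_k$. Here
$e$ is a unit vector, $\omega_k$ is uniform on the unit sphere, $B_k\in\{0,\pm1\}$ is symmetric with
$\Pr(B_k\ne0)=\min\{1,\eta_k^\alpha\}$, and all these variables are independent. This noise is
admissible. By the second Borel--Cantelli lemma, $B_k\ne0$ infinitely often. Thus
$\eta_k\xi_k\not\to0$, and almost surely the iterates do not converge.
\end{proof}

\end{document}
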